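# Sufficiency of the second-order necessary conditions under an error bound for nonlinear programming on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** For nonlinear programming on a Riemannian manifold, the second-order necessary condition asks the Hessian of the Lagrangian to be nonnegative on the critical cone, while the standard sufficient condition asks it to be positive. We show that, for twice continuously differentiable data, nonnegativity at a KKT point is already sufficient if the KKT system satisfies a local Lipschitz error bound. No constraint qualification, strict complementarity or isolatedness is assumed. The multiplier may depend on the direction within a compact convex set, and the error bound is needed only at multipliers that give zero curvature. For real analytic data, a Hölder error bound with any exponent larger than $2/3$ is enough. A quartic problem with two sign constraints shows that the exponent $2/3$ is not enough. In both cases we also obtain a growth estimate relative to the solution set.

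**Keywords** Nonlinear programming · Second-order sufficient condition · Riemannian manifold · Error bound · Non-isolated solution

**Mathematics Subject Classification (2000)** 90C30 · 90C46 · 90C31 · 58C05

## 1 Introduction

Let $\mathscr M$ be a finite-dimensional Riemannian manifold, and let $\mathscr E$ and $\mathscr I$ be disjoint finite index sets. Consider the problem

$$
\begin{aligned}
\min\quad & f(x)\\
s.t.\quad & c_i(x)=0,\quad i\in\mathscr E,\\
& c_i(x)\ge 0,\quad i\in\mathscr I,\\
& x\in\mathscr M,
\end{aligned}\tag{1.1}
$$

where $f$ and all $c_i$ are twice continuously differentiable. Yang, Zhang and Song (2014) established the optimality conditions for (1.1). Their Theorem 4.2 says that, at a local solution satisfying the linear independence constraint qualification (LICQ), the Hessian of the Lagrangian is nonnegative on the critical cone. Their Theorem 4.3 says that a KKT point is a strict local solution if this Hessian is positive on the nonzero critical directions. A point with a critical direction of zero curvature is left undecided. Non-isolated solutions, such as those produced by a continuous symmetry, are of this kind.

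Later work has weakened the constraint qualifications in the necessary conditions. See Bergmann and Herzog (2019) and Andreani et al. (2024) for first-order conditions on manifolds, and Behling et al. (2017), Mascarenhas (2018) and Andreani et al. (2026) for second-order conditions on $\mathbb R^n$. On the sufficient side, Ioffe (1979) and Ben-Tal (1980) let the multiplier depend on the direction but keep the strict inequality. Bonnans and Ioffe (1995) treat non-isolated minima through conditions imposed along a whole set on which $f$ is constant.

We know of three situations in which nonnegativity at one point has been shown to suffice.

- The first is quadratic programming (Majthay (1971), Contesse (1980)).
- The second is an isolated stationary point with a Lipschitz error bound, where nonnegativity forces positivity (see Izmailov and Solodov (2014), and Drusvyatskiy et al. (2014) for a version with subdifferentials).
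- The third is a KKT system that is locally a smooth equation, as under strict complementarity. A Lipschitz error bound then makes its solution set a manifold (Behling and Iusem (2013)), and one is in the Morse–Bott situation (see Rebjock and Boumal (2023)).

Outside these cases, the growth theorems of Drusvyatskiy et al. (2014) and Mordukhovich and Ouyang (2015) assume local minimality, or a lower estimate of $f$ in terms of the distance to the stationary set.

In this paper, we prove that nonnegativity on the critical cone implies local optimality of a KKT point of (1.1) in each of the following cases (Theorem 4.1).

1. The KKT system satisfies a Lipschitz error bound at the multipliers that give zero curvature.
2. At those multipliers it satisfies a Hölder error bound with exponent $q>2/3$, the second derivatives are Lipschitz, and $f$ is constant on the nearby KKT pairs. The last two requirements are automatic for real analytic data.

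The first case contains Theorem 4.3 of Yang et al. (2014) for $C^2$ data, its version with direction-dependent Lagrange multipliers, and the Majthay–Contesse theorem. Under LICQ, either case makes their necessary condition a characterization of local optimality. The exponent $2/3$ is sharp even for polynomial data under LICQ. To our knowledge, both cases are new in this generality even for $\mathscr M=\mathbb R^n$.

Several ingredients come from earlier work. Our penalty function is of the type used by Ioffe (1979). The passage from an error bound to a Łojasiewicz inequality follows Luo and Tseng (1993) and Li and Pong (2018). These authors assume separately that nearby stationary points have equal values; we prove that the Lipschitz error bound implies this for (1.1). The last step of our proof, from minimality to growth, adapts the argument of Drusvyatskiy et al. (2014).

The paper is organized as follows. Section 2 fixes the notation. Section 3 studies the KKT set. Section 4 proves the sufficient conditions and shows their sharpness. Section 5 treats embedded submanifolds of $\mathbb R^m$, and Section 6 concludes.

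## 2 Preliminaries and Notation

Let $\Omega$ be the feasible set of (1.1), and let $\mathscr L(x,\lambda)=f(x)-\sum_i\lambda_ic_i(x)$. The *KKT residual* is

$$
\rho(x,\lambda)=\|\mathrm{grad}_x\mathscr L(x,\lambda)\|+\Big(\sum_{i\in\mathscr E}c_i(x)^2+\sum_{i\in\mathscr I}\min\{c_i(x),\lambda_i\}^2\Big)^{1/2}.
$$

Its zeros are the *KKT pairs*, and they form a closed set $\Sigma$. We fix $x^*\in\Omega$ and assume that the multiplier set $\Lambda=\{\lambda:(x^*,\lambda)\in\Sigma\}$ is nonempty. The *critical cone* $\mathscr C$ consists of the vectors $w\in T_{x^*}\mathscr M$ such that

- $\langle\mathrm{grad}f(x^*),w\rangle=0$,
- $\langle\mathrm{grad}\,c_i(x^*),w\rangle=0$ for $i\in\mathscr E$, and
- $\langle\mathrm{grad}\,c_i(x^*),w\rangle\ge0$ for the active $i\in\mathscr I$.

For every $\lambda\in\Lambda$ it equals the cone $\mathscr C(x^*,\lambda)$ of Yang et al. (2014).

**Definition 2.1** Let $q\in(0,1]$. The *error bound with exponent $q$* holds at $\bar z\in\Sigma$ if there is $\kappa>0$ such that

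$$
\mathrm{dist}(z,\Sigma)\le\kappa\,\rho(z)^q\quad\text{for all } z=(x,\lambda)\text{ near }\bar z. \tag{2.1}
$$

We say that *$f$ is locally constant on $\Sigma$ at $\bar z=(x^*,\bar\lambda)$* if $f(x)=f(x^*)$ for all $(x,\lambda)\in\Sigma$ near $\bar z$.

For $q=1$, (2.1) is the usual primal–dual error bound in the theory of Newton-type methods (see Izmailov and Solodov (2014)).

**Definition 2.2** Given a nonempty compact convex set $\Lambda_0\subseteq\Lambda$, put

$$
Q(w)=\max_{\lambda\in\Lambda_0}\mathrm{Hess}_x\mathscr L(x^*,\lambda)[w,w].
$$

A multiplier $\lambda\in\Lambda_0$ is *degenerate* if some $w\in\mathscr C\setminus\{0\}$ satisfies $Q(w)=\mathrm{Hess}_x\mathscr L(x^*,\lambda)[w,w]=0$. The degenerate multipliers form a compact, possibly empty, set $\Lambda_d$.

The proofs are carried out in a chart. Passing to a chart changes distances and gradient norms by bounded factors. For $\lambda\in\Lambda$, the point $x^*$ is critical for $\mathscr L(\cdot,\lambda)$, so the Riemannian Hessian at $x^*$ is the coordinate Hessian. Since $\bar z\in\Sigma$, (2.1) involves only KKT pairs close to $\bar z$. Near $\bar z$, the multiplier of an inactive constraint has absolute value at most $\rho$, so inactive constraints can be deleted without affecting (2.1). We may therefore assume in the proofs that

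$$
\mathscr M=\mathbb R^n,\qquad x^*=0,\qquad f(0)=0,\qquad c(0)=0.
$$

The variable $x$ ranges over a small closed ball, and $\lambda$ over a fixed compact convex set that contains a large neighborhood of the multipliers considered. We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant independent of the variable points.

Put $A=c'(0)$ and $H(\lambda)=\nabla^2_{xx}\mathscr L(0,\lambda)$, and let

$$
K=\{y: y_{\mathscr E}=0,\ y_{\mathscr I}\ge0\},\qquad Y=\{\lambda:\lambda_{\mathscr I}\ge0\}.
$$

The pair $(y,\lambda)$ is *complementary* if $y\in K$, $\lambda\in Y$ and $\langle\lambda,y\rangle=0$. For such a pair,

$$
\rho(x,\lambda)\le|\nabla_x\mathscr L(x,\lambda)|+|y-c(x)|. \tag{2.2}
$$

We use two classical results. By *Hoffman's lemma* (Hoffman (1952)), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. By the *curve selection lemma* (see Bierstone and Milman (1988)), if $\bar z$ lies in the closure of a semianalytic set $Z$, there is an analytic arc $z(t)$ with $z(0)=\bar z$ and $z(t)\in Z$ for small $t>0$.

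## 3 The KKT set

### 3.1 Values of the objective function

**Lemma 3.1** *Let $(y,\lambda)$ be complementary, let $(x',\lambda')\in\Sigma$, and put $\Delta=|(x,\lambda)-(x',\lambda')|$. Then*

$$
|\mathscr L(x,\lambda)-f(x')|\lesssim\Delta^2+|y-c(x)|\,\Delta. \tag{3.1}
$$

*In particular, $|f(x)-f(x')|\lesssim\Delta^2$ if $(x,\lambda)\in\Sigma$.*

*Proof* Since $f(x')=\mathscr L(x',\lambda')$ and $\nabla_x\mathscr L(x',\lambda')=0$,

$$
\mathscr L(x,\lambda)-f(x')=O(\Delta^2)-\langle\lambda-\lambda',c(x)-y\rangle+\langle\lambda',y\rangle.
$$

With $y'=c(x')$, complementarity gives

$$
0\le\langle\lambda',y\rangle\le\langle\lambda',y\rangle+\langle\lambda,y'\rangle=-\langle\lambda-\lambda',y-y'\rangle.
$$

As $|y-y'|\lesssim|y-c(x)|+\Delta$, (3.1) follows. For the last assertion take $y=c(x)$. ∎

**Theorem 3.1** *Let $\bar z=(x^*,\bar\lambda)\in\Sigma$. Then $f$ is locally constant on $\Sigma$ at $\bar z$ in each of the following cases:*

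(i) *the error bound with exponent $1$ holds at $\bar z$;*

(ii) *$f$ and the $c_i$ are real analytic in some chart at $x^*$.*

*Proof* (i). The mapping $G(x,\lambda)=(\nabla_x\mathscr L(x,\lambda),c(x))$ is $C^1$, and $G(\bar z)=0$. Let $\varepsilon=1/(8\kappa)$. Choose a closed ball $N$ centered at $\bar z$ on which (2.1) holds, $\|G'(z)-G'(\bar z)\|\le\varepsilon$, and $\lambda_i>0$ for every $i\in\mathscr I$ with $\bar\lambda_i>0$.

Take $z=(x,\lambda)\in\Sigma\cap N$ and $h\in(0,1)$, and put $z_h=(x_h,\lambda_h)=z+h(\bar z-z)$. Both $G(z_h)-G(z)$ and $h(G(\bar z)-G(z))$ are within $\varepsilon h|z-\bar z|$ of $hG'(\bar z)(\bar z-z)$. Hence

$$
|G(z_h)-(1-h)G(z)|\le2\varepsilon h|z-\bar z|.
$$

Here $G(z)=(0,c(x))$. If $i\in\mathscr I$ and $c_i(x)>0$, then $\lambda_i=0$, and so $\bar\lambda_i=0$ by the choice of $N$. Thus $((1-h)c(x),\lambda_h)$ is complementary, and (2.2) gives $\rho(z_h)\le4\varepsilon h|z-\bar z|$. By (2.1) there is $z^+\in\Sigma$ with $|z^+-z_h|\le\frac h2|z-\bar z|$. Consequently

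$$
|z^+-\bar z|\le(1-\tfrac h2)|z-\bar z|,\qquad|z^+-z|\le\tfrac32h|z-\bar z|.
$$

Repeating this step produces a sequence in $\Sigma\cap N$ that starts at $z$ and converges to $\bar z$. Summing the estimates of Lemma 3.1 along it, we obtain

$$
|f(x)-f(0)|\lesssim h^2\sum_{j\ge0}(1-\tfrac h2)^{2j}\le2h.
$$

Letting $h\downarrow0$ gives $f(x)=f(0)$.

(ii). The set $Z=\{(x,\lambda)\in\Sigma:f(x)\ne f(0)\}$ is semianalytic. If $\bar z$ were in its closure, an analytic arc $(x(t),\lambda(t))$ would issue from $\bar z$ into $Z$. By Lemma 3.1, $|f(x(t))-f(x(t'))|\lesssim|t-t'|^2$. Thus $f$ is constant along the arc, a contradiction. ∎

### 3.2 A criterion for the error bound

The Lipschitz error bound can be verified using equations only. The following criterion is in the spirit of the piecewise error bounds of Fischer et al. (2016).

Call a $C^1$ equation $G(z)=0$ *clean* at a solution $\bar z$ if its solution set near $\bar z$ is a $C^1$ submanifold whose tangent space at $\bar z$ is $\ker G'(\bar z)$. Among the active inequalities, let $\mathscr I_+=\{i:\bar\lambda_i>0\}$ and $\mathscr I_0=\{i:\bar\lambda_i=0\}$.

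**Proposition 3.1** *Delete the inactive constraints. Suppose that, for all possibly overlapping sets $J_1,J_2$ with $J_1\cup J_2=\mathscr I_0$, the system*

$$
\mathrm{grad}_x\mathscr L(x,\lambda)=0,\qquad c_i(x)=0\ \ (i\in\mathscr E\cup\mathscr I_+\cup J_1),\qquad\lambda_i=0\ \ (i\in J_2) \tag{3.2}
$$

*is clean at $\bar z$. Then the error bound with exponent $1$ holds at $\bar z$.*

*Proof* Let $G=0$ be clean, and let $z'$ be a solution nearest to $z$. As $z\to\bar z$, the vector $z-z'$ becomes orthogonal to $\ker G'(\bar z)$, and $G(z)=G'(\bar z)(z-z')+o(|z-z'|)$. Hence $|z-z'|\lesssim|G(z)|$.

Given $z$ near $\bar z$, choose $J_1=\{i\in\mathscr I_0:c_i(x)\le\lambda_i\}$ and $J_2=\mathscr I_0\setminus J_1$. The residual of (3.2) at $z$ is $O(\rho(z))$, so (3.2) has a solution $z'$ with $|z-z'|\lesssim\rho(z)$.

If $z'\notin\Sigma$, then $c_i(x')<0$ for some $i\in J_2\setminus J_1$, or $\lambda'_i<0$ for some $i\in J_1\setminus J_2$. This violation is at most $\rho(z')\lesssim\rho(z)$, because $\rho$ is Lipschitz. Add $i$ to the other index set and repeat from $z'$. After at most $|\mathscr I_0|$ repetitions we reach $\Sigma$, having moved a distance $O(\rho(z))$. ∎

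## 4 Sufficient Optimality Conditions for Constrained Problems

Fix a nonempty compact convex set $\Lambda_0\subseteq\Lambda$. We consider the second-order condition

$$
Q(w)\ge0\quad\text{for all }w\in\mathscr C, \tag{4.1}
$$

together with one of the following hypotheses.

**(A)** The error bound with exponent $q=1$ holds at $(x^*,\lambda)$ for every $\lambda\in\Lambda_d$.

**(B)** The second derivatives of $f$ and the $c_i$ are Lipschitz near $x^*$. There is $q\in(2/3,1]$ such that, for every $\lambda\in\Lambda_d$, the error bound with exponent $q$ holds at $(x^*,\lambda)$ and $f$ is locally constant on $\Sigma$ at $(x^*,\lambda)$.

By Theorem 3.1, local constancy also holds under (A). For real analytic data, (B) reduces to its error bound.

### 4.1 A penalty function

For $y\in K$ and $s>0$, define

$$
\Phi(x,y,s)=f(x)+\max_{\lambda\in\Lambda_0}\langle\lambda,y-c(x)\rangle+s\,|y-c(x)|.
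$$

This function is nondecreasing in $s$, and $\Phi(x,c(x),s)=f(x)$ for feasible $x$. We abbreviate

$$
r=|x|,\qquad v=|y-c(x)|=\partial\Phi/\partial s.
$$

The parameter $s$ will be an optimization variable. Stationarity in $s$ then controls the infeasibility $v$, which allows us to dispense with a constraint qualification.

**Lemma 4.1** *Assume (4.1). There are $C_0\ge1$ and a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that for $y\in K$ and $C_0r\le s\le1$,*

$$
\Phi\ge-\omega(r)r^2+\tfrac s2v, \tag{4.2}
$$

$$
Q(x)\le2\Phi+2\omega(r)r^2,\qquad s\,\mathrm{dist}(x,\mathscr C)\lesssim|\Phi|+r^2. \tag{4.3}
$$

*If the second derivatives are Lipschitz, one can take $\omega(r)\lesssim r$.*

*Proof* Choose $\lambda\in\Lambda_0$ with $H(\lambda)[x,x]=Q(x)$. Since $\mathscr L(0,\lambda)=0$ and $\nabla_x\mathscr L(0,\lambda)=0$,

$$
\Phi\ge\mathscr L(x,\lambda)+\langle\lambda,y\rangle+sv\ge\tfrac12Q(x)-\omega_1(r)r^2+\langle\lambda,y\rangle+sv. \tag{4.4}
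$$

Here $\omega_1$ is a modulus of continuity of $\nabla^2_{xx}\mathscr L$ in $x$, uniform over $\Lambda_0$, and $\langle\lambda,y\rangle\ge0$.

We have $\mathscr C=\{w:Aw\in K,\ \langle\nabla f(0),w\rangle\le0\}$. Moreover $|Ax-y|\lesssim v+r^2$ and $\langle\nabla f(0),x\rangle=\langle\lambda,Ax\rangle$. Hoffman's lemma therefore gives

$$
\mathrm{dist}(x,\mathscr C)\lesssim\langle\lambda,y\rangle+v+r^2. \tag{4.5}
$$

Comparing $x$ with its projection onto $\mathscr C$ and using (4.1), we get

$$
\tfrac12Q(x)\ge-C_1r\big(\langle\lambda,y\rangle+v+r^2\big)
$$

for a constant $C_1\ge1$. Put $C_0=2C_1$ and $\omega(r)=\omega_1(r)+C_1r$. Then (4.4) yields

$$
\Phi\ge-\omega(r)r^2+\tfrac12\langle\lambda,y\rangle+\tfrac s2v.
$$

This proves (4.2) and, with (4.5), the second part of (4.3). The first part follows from (4.4). ∎

Call $(x,y,s,\lambda)$ *balanced* if $(y,\lambda)$ is complementary, $\mathrm{dist}(\lambda,\Lambda_0)\le s$, and $\Phi(x,y,s)=\mathscr L(x,\lambda)$. For such a quadruple we write

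$$
g=\nabla_x\mathscr L(x,\lambda),\qquad e=|g|+v.
$$

By (2.2), $\rho(x,\lambda)\le e$.

**Lemma 4.2** *Let $b$ be a $C^1$ function, and let $(x,y)$ be a local minimizer of $\Phi(\cdot,\cdot,s)+b$ over $\mathbb R^n\times K$, where $b$ depends only on $x$. Then there is $\lambda$ such that $(x,y,s,\lambda)$ is balanced and $g=-\nabla b(x)$.*

*Proof* We have $\Phi=f(x)+\sigma(y-c(x))$, where $\sigma$ is the support function of the compact convex set $\{\lambda:\mathrm{dist}(\lambda,\Lambda_0)\le s\}$. The first-order condition for this convex composite function gives $\lambda\in\partial\sigma(y-c(x))$ such that $\nabla_x\mathscr L(x,\lambda)+\nabla b(x)=0$ and $-\lambda$ is normal to $K$ at $y$. The last condition says that $(y,\lambda)$ is complementary. Finally, $\sigma(y-c(x))=\langle\lambda,y-c(x)\rangle=-\langle\lambda,c(x)\rangle$. ∎

**Lemma 4.3** *Assume (4.1) and either (A) or (B). There are $\delta\in(0,1]$ and $0<\eta\le\delta/(8C_0)$ with the following property. If a balanced quadruple satisfies*

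$$
\delta/8\le s\le\delta,\qquad0<r\le\eta,\qquad e\le\eta r,\qquad|\Phi|\le\eta r^2, \tag{4.6}
$$

*then there is $(x',\lambda')\in\Sigma$ with $f(x')=0$ such that*

$$
\Delta:=|(x,\lambda)-(x',\lambda')|\lesssim e^q,\qquad|\Phi|\lesssim\Delta^2+v\Delta\lesssim e^{2q}. \tag{4.7}
$$

*If $\Lambda_d=\emptyset$, no balanced quadruple satisfies (4.6).*

*Proof* Cover the compact set $\{0\}\times\Lambda_d$ by finitely many small open balls centered on it. Choose them so that (2.1) holds on each ball, and $f=0$ at the KKT pairs in the concentric ball of twice the radius. Let $U$ be their union, with $U=\emptyset$ if $\Lambda_d=\emptyset$. If $(x,\lambda)\in U$, a nearest KKT pair satisfies (4.7), by (2.1), Lemma 3.1 and $e\le1$. It thus suffices to choose $\delta$ and $\eta$ so that (4.6) implies $(x,\lambda)\in U$.

Suppose this is impossible. For large $j$, take $\delta=1/j$ and $\eta=1/j^2$. We obtain balanced quadruples satisfying (4.6) with $(x_j,\lambda_j)\notin U$. Along a subsequence, $x_j/r_j\to w$ and $\lambda_j\to\bar\lambda\in\Lambda_0$.

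By (4.3), $\mathrm{dist}(x_j/r_j,\mathscr C)\lesssim jr_j\to0$ and $Q(w)\le0$. Hence $w\in\mathscr C$, and $Q(w)=0$ by (4.1). Taylor's formula at $x_j$ gives

$$
0=\mathscr L(0,\lambda_j)=\Phi_j-\langle g_j,x_j\rangle+\tfrac12H(\lambda_j)[x_j,x_j]+o(r_j^2).
$$

Dividing by $r_j^2$, we find $H(\bar\lambda)[w,w]=0$. So $\bar\lambda\in\Lambda_d$, and $(x_j,\lambda_j)\to(0,\bar\lambda)\in U$. This is a contradiction. ∎

The next lemma is an approximate form of Euler's identity for quadratic functions. Together with (4.7), it produces the exponent $2/3$.

**Lemma 4.4** *Suppose that the second derivatives are Lipschitz. Let $(y,\lambda)$ be complementary, and let $(x',\lambda')\in\Sigma$ satisfy $f(x')=0$. Put $g=\nabla_x\mathscr L(x,\lambda)$ and $\Delta=|(x,\lambda)-(x',\lambda')|$. If $r$ is small enough, $|g|\le r$ and $\Delta\le r$, then*

$$
|2\mathscr L(x,\lambda)-\langle g,x\rangle|\lesssim rv+r^2\Delta. \tag{4.8}
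$$

*Proof* Let $y'=c(x')$ and $J=\{i\in\mathscr I:y_i>0\text{ or }y_i'>0\}$. For $i\in J$, either $\lambda_i=0$ or $\lambda'_i=0$. Hence

$$
|\nabla f(0)-A^\top\lambda|+|\lambda_J|\lesssim|g|+r+\Delta\lesssim r.
$$

If the polyhedron $\Lambda_J=\{\mu\in\Lambda:\mu_J=0\}$ were empty, the left-hand side would have a positive lower bound on compact subsets of $Y$. There are finitely many sets $J$, so $\Lambda_J\neq\emptyset$ when $r$ is small. Hoffman's lemma gives $\mu\in\Lambda$ with

$$
|\lambda-\mu|\lesssim r,\qquad\langle\mu,y\rangle=\langle\mu,y'\rangle=0.
$$

Consider the $C^1$ function

$$
W(\xi,\zeta)=2\mathscr L(\xi,\zeta)-\langle\nabla_x\mathscr L(\xi,\zeta),\xi\rangle+\langle c(\xi),\zeta-\mu\rangle.
$$

Its partial gradients are

$$
\nabla_\xi W=\nabla_x\mathscr L(\xi,\mu)-\nabla^2_{xx}\mathscr L(\xi,\zeta)\xi,\qquad\nabla_\zeta W=c'(\xi)\xi-c(\xi).
$$

Since $\nabla_x\mathscr L(0,\mu)=0$ and $c(0)=0$, both are $O(|\xi|^2+|\xi||\zeta-\mu|)$. They are therefore $O(r^2)$ on the segment from $(x,\lambda)$ to $(x',\lambda')$. As $W(x',\lambda')=2f(x')=0$, we get $|W(x,\lambda)|\lesssim r^2\Delta$. Finally,

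$$
\langle c(x),\lambda-\mu\rangle=\langle c(x)-y,\lambda-\mu\rangle=O(rv),
$$

and (4.8) follows. ∎

### 4.2 Second-order optimality conditions

**Theorem 4.1 (Second-Order Sufficient Conditions)** *Let $f$ and the $c_i$ be twice continuously differentiable near $x^*\in\Omega$, and let $\Lambda_0$ be a nonempty compact convex set of Lagrange multipliers at $x^*$. Suppose that*

$$
\max_{\lambda\in\Lambda_0}\mathrm{Hess}_x\mathscr L(x^*,\lambda)[w,w]\ge0\quad\text{for all }w\in\mathscr C,
$$

*and that (A) or (B) holds. Then $x^*$ is a local solution of (1.1). Moreover, with $S=\{x\in\Omega:f(x)=f(x^*)\}$, there is $\theta>0$ such that*

$$
f(x)\ge f(x^*)+\theta\,\mathrm{dist}(x,S)^{1+1/q}\quad\text{for all }x\in\Omega\text{ near }x^*. \tag{4.9}
$$

*If $\Lambda_d=\emptyset$, then (4.9) holds with $q=1$ and with $\{x^*\}$ in place of $S$.*

*Proof* Take $\delta$ and $\eta$ from Lemma 4.3. We first prove that

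$$
\Phi(x,y,\delta/2)\ge0\quad\text{for all }x\text{ near }0\text{ and all }y\in K. \tag{4.10}
$$

Suppose that (4.10) fails. Steps 1 and 2 derive a contradiction.

*Step 1: negative values grow at a definite rate.* Put $p=2q/(2q-1)$, so that $2\le p<4$ and $1-1/p=1/(2q)$. We claim that there is $\beta\in(0,1]$ such that, for every small $t>0$, some $x$ and $y\in K$ satisfy

$$
|x|\le2t,\qquad\Phi(x,y,\delta/4)\le-\beta t^p. \tag{4.11}
$$

Choose $\hat x$ and $\hat y\in K$ with $|\hat x|\le t$ and $\Phi(\hat x,\hat y,\delta/2)<0$. Let

$$
T=\big(|x-\hat x|^2+(s-\delta/2)^2\big)^{1/2}.
$$

Minimize $\Phi+\beta T^p$ over $T\le t$ and $y\in K$. For small $t$, this region has $r\le2t\le\eta$ and $\delta/4\le s\le3\delta/4$. The minimum exists by (4.2), and it is negative. At a minimizer, $u:=-\Phi$ therefore satisfies

$$
\beta T^p<u\le\omega(r)r^2.
$$

In particular $r>0$. If $T=t$, then (4.11) holds, since $\Phi$ is nondecreasing in $s$.

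Suppose $T<t$. Lemma 4.2 gives a balanced quadruple with $|g|\le p\beta T^{p-1}$. Stationarity in $s$ gives $v\le p\beta T^{p-1}$. Thus

$$
e\le2p\beta T^{p-1}\le8\beta^{1/p}u^{1/(2q)}.
$$

For small $t$ we have $u\le1$, so $e\le8\,\omega(r)^{1/2}r$, and (4.6) holds. By (4.7),

$$
u\lesssim e^{2q}\lesssim\beta^{2q/p}u,
$$

with a constant independent of $\beta$ and $t$. This is impossible if $\beta$ was chosen small enough. The claim is proved.

Under (A) we have $p=2$. Then (4.2) and (4.11) give $\beta\le4\,\omega(2t)$ for all small $t$, a contradiction.

*Step 2: the contradiction under (B).* Now $-\Phi\lesssim r^3$, by (4.2). For small $t>0$, put

$$
\psi(r)=r^{5/2}+t^{-5/2}r^5,\qquad\chi(s)=(s-\delta/8)^3.
$$

We maximize

$$
R(x,y,s)=-\Phi(x,y,s)\,\frac{\chi(s)}{\psi(|x|)}
$$

over $0<|x|\le\eta$, $y\in K$ and $\delta/8\le s\le\delta/4$. All constants below are independent of $t$.

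By (4.11) and $p<4$, the supremum $R^*$ satisfies $R^*\gtrsim t^{3/2}$. We also have $R\lesssim r^{1/2}$, and (4.2) bounds $y$ where $R>0$. The supremum is therefore attained. At a maximizer,

$$
t^{3/2}\lesssim R^*\lesssim\frac{r^3\chi(s)}{t^{-5/2}r^5},
$$

that is, $r^2\lesssim t\,\chi(s)$. Consequently $r\to0$ as $t\to0$, and $s-\delta/8\gtrsim r^{2/3}$.

The maximizer minimizes $\Phi+R^*\psi(|x|)/\chi(s)$, with minimum value zero. Put $u=-\Phi=R^*\psi(r)/\chi(s)>0$. Lemma 4.2 gives a balanced quadruple with

$$
g=-\tau\,\frac{u}{r^2}\,x,\qquad\tau=\frac{r\psi'(r)}{\psi(r)}\in[5/2,5].
$$

Since $s$ can be decreased, the derivative with respect to $s$ is nonpositive. Hence

$$
v\le u\,\frac{\chi'(s)}{\chi(s)}\lesssim u\,r^{-2/3}.
$$

It follows that

$$
rv\lesssim u\,r^{1/3},\qquad e\lesssim u/r\lesssim r^2.
$$

For small $t$, (4.6) holds, and Lemma 4.3 supplies a KKT pair with $f(x')=0$ and

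$$
\Delta\lesssim(u/r)^q\lesssim r^{2q}.
$$

In particular $\Delta\le r$ and $|g|\le r$ for small $t$. Now $2\mathscr L(x,\lambda)-\langle g,x\rangle=(\tau-2)u\ge u/2$. So (4.8) and (4.7) give

$$
u\lesssim rv+r^2\Delta,\qquad u\lesssim\Delta^2+rv.
$$

The term $rv$ can be absorbed in both inequalities, leaving $u\lesssim r^2\Delta$ and $u\lesssim\Delta^2$. Multiplying them, we obtain

$$
u^2\lesssim r^2\Delta^3\lesssim r^2(u/r)^{3q}=u^2\,(u/r)^{3q-2}.
$$

Since $3q>2$ and $u/r\to0$, this is a contradiction. Thus (4.10) holds. Taking $y=c(x)$ shows that $x^*$ is a local solution.

*Step 3: growth.* Put $\gamma=1+1/q\ge2$. Fix $\epsilon\in(0,1/2)$ with $4\gamma\epsilon\le\eta$. Let $\hat x\ne0$ be feasible and close to $0$. If $f(\hat x)\ge(\epsilon|\hat x|)^\gamma$, then (4.9) holds at $\hat x$ with $\theta=\epsilon^\gamma$, because $0\in S$.

Otherwise, put $T=(|x-\hat x|^2+(s-3\delta/4)^2)^{1/2}$, and minimize $\Phi+T^\gamma$ over $T\le|\hat x|/2$ and $y\in K$. On this region $\delta/2\le s\le\delta$, so $\Phi\ge0$ by (4.10). The minimum is at most $f(\hat x)$. At a minimizer we therefore have

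$$
T^\gamma\le f(\hat x),\qquad T<\epsilon|\hat x|\le2\epsilon r,\qquad0\le\Phi\le4\epsilon^2r^2.
$$

The constraint on $T$ is inactive. Lemma 4.2 and stationarity in $s$ give a balanced quadruple with

$$
e\le2\gamma T^{\gamma-1}\le2\gamma T\le\eta r.
$$

Hence (4.6) holds. By Lemma 4.3 there is $x'\in S$ with $|x-x'|\lesssim T^{(\gamma-1)q}=T$. Thus

$$
\mathrm{dist}(\hat x,S)\lesssim T\le f(\hat x)^{1/\gamma},
$$

which proves (4.9).

If $\Lambda_d=\emptyset$, then (A) holds and no balanced quadruple satisfies (4.6). So $f(\hat x)\ge\epsilon^2|\hat x|^2$ for all feasible $\hat x$ near $0$. ∎

For a single multiplier, the theorem reads as follows.

**Corollary 4.1** *Let $(x^*,\lambda^*)$ be a KKT pair with $\mathrm{Hess}_x\mathscr L(x^*,\lambda^*)[w,w]\ge0$ for all $w\in\mathscr C$. Suppose that the error bound holds at $(x^*,\lambda^*)$, either with exponent $1$, or with an exponent $q>2/3$ and real analytic data. Then $x^*$ is a local solution of (1.1).*

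*Proof* Apply Theorems 3.1 and 4.1 with $\Lambda_0=\{\lambda^*\}$. ∎

Under the Mangasarian–Fromovitz constraint qualification (MFCQ), $\Lambda$ is compact, and every local solution satisfies (4.1) with $\Lambda_0=\Lambda$ (see Ben-Tal (1980) or Bonnans and Shapiro (2000), applied in a chart). Combining this with Theorem 4.1 gives a characterization.

**Corollary 4.2** *Let $x^*$ be a KKT point satisfying MFCQ, and suppose that (A) or (B) holds with $\Lambda_0=\Lambda$. Then $x^*$ is a local solution if and only if (4.1) holds. In particular, under LICQ and either (A) or (B), the necessary condition in Theorem 4.2 of Yang et al. (2014) is also sufficient.*

*Remark 4.1*

1. Suppose that each nonzero $w\in\mathscr C$ has positive curvature for some $\lambda\in\Lambda$. By compactness, finitely many multipliers suffice. Their convex hull $\Lambda_0$ has $\Lambda_d=\emptyset$, so no error bound has to be checked. This recovers the classical sufficient conditions with Lagrange multipliers.
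2. For a quadratic program on $\mathbb R^n$, the systems (3.2) are affine, hence clean. Corollary 4.1 then gives the sufficiency theorem of Majthay (1971) and Contesse (1980).

### 4.3 Examples and sharpness

In the first example the problem is not quadratic, the solution is not isolated, and strict complementarity fails for every constraint.

*Example 4.1* Let $B(\vartheta)$ be a $C^2$ family of symmetric $k\times k$ matrices on a Riemannian manifold $\mathscr N$. On $\mathscr N\times\mathbb R^k$, minimize $\frac12\langle x,B(\vartheta)x\rangle$ subject to $x\ge0$. The point $(\vartheta_0,0)$ is a KKT point with $\lambda=0$. Suppose that every submatrix $B_{IJ}(\vartheta)$ with $J\subseteq I$ has constant rank near $\vartheta_0$.

In (3.2), let $I=J_2$ and let $J$ be the complement of $J_1$. The equations say that $x$ is supported on $J$, that $B_{IJ}(\vartheta)x_J=0$, that $\lambda=B(\vartheta)x$, and that $\langle x,B'(\vartheta)x\rangle=0$. The last equation follows from the others: differentiate $\langle x,Bx\rangle=0$ along a section of the bundle $\ker B_{IJ}$. The solution set is therefore this vector bundle, and its tangent space at $(\vartheta_0,0,0)$ is the kernel of the linearized system.

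By Proposition 3.1 and Corollary 4.2, $(\vartheta_0,0)$ is a local solution exactly when the single matrix $B(\vartheta_0)$ is copositive.

The next example shows that $2/3$ cannot be included in (B).

*Example 4.2* On $\mathbb R^3$, minimize

$$
f(t,x_1,x_2)=(x_1+x_2-t^2)^2+4x_1x_2-\tfrac12t^4\quad\text{subject to }x_1\ge0,\ x_2\ge0.
$$

At the origin, LICQ holds and $\lambda=0$. The critical cone is $\{w_1\ge0,\ w_2\ge0\}$, and on it the Hessian form is $2(w_1+w_2)^2+8w_1w_2\ge0$. The origin is not a local solution, since $f(t,t^2,0)=-t^4/2$.

We verify the error bound with exponent $2/3$. Put $a=t^2$. Apart from $\partial_tf=0$, the KKT conditions are

$$
\lambda_1=2x_1+6x_2-2a,\qquad\lambda_2=6x_1+2x_2-2a,\qquad\min\{x_i,\lambda_i\}=0\quad(i=1,2).
$$

For $a\ge0$, their solutions are $(x,\lambda)=a\,d_j$ with

$$
d_0=(\tfrac14,\tfrac14,0,0),\qquad d_1=(1,0,0,4),\qquad d_2=(0,1,4,0).
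$$

The derivative $\partial_tf=-4t(x_1+x_2-a)-2t^3$ vanishes at $a\,d_0$ and equals $-2t^3$ at $a\,d_1$ and $a\,d_2$. Hence $\Sigma=\{(t,t^2d_0):t\in\mathbb R\}$.

Take any $(t,x,\lambda)$ near $0$. Apply Hoffman's lemma to the four complementary pieces of the above system, in the variables $(a,x,\lambda)$ with $a\ge0$. It gives $j$ and $a'\ge0$ with $|a-a'|+|(x,\lambda)-a'd_j|\lesssim\rho$. So $|(x,\lambda)-a\,d_j|\lesssim\rho$. If $j=0$, the distance to $\Sigma$ is $O(\rho)$. Otherwise $|t|^3\lesssim\rho$, and the distance is $O(\rho+t^2)=O(\rho^{2/3})$.

Exponents strictly between $2/3$ and $1$ do occur, so (B) covers polynomial problems that (A) does not.

*Example 4.3* For even $k\ge6$, minimize $(x_1+x_2-t^k)^2+t^{k+2}x_1$ subject to $x_1,x_2\ge0$. Condition (4.1) holds at the origin, its multiplier is degenerate, and

$$
\Sigma=\{(t,x_1,x_2,\lambda_1,\lambda_2)=(t,0,t^k,t^{k+2},0)\}.
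$$

At a point near the origin, put $a=x_1+x_2-t^k$. Then $\lambda_2=2a+O(\rho)$ and $\lambda_1=2a+t^{k+2}+O(\rho)$. Since $\lambda_2\ge-\rho$, we have $-a\lesssim\rho$. If both multipliers exceed $\rho$, then $|x_1|,|x_2|\le\rho$ and $a\le2\rho$. If one of them does not, again $a\lesssim\rho$. Thus $|a|\lesssim\rho$.

It follows that either $|x_1|\le\rho$, or $t^{k+2}\lesssim\rho$ and $|x_1|\lesssim t^k+\rho$. This gives the error bound with exponent $k/(k+2)$. The points $(t,t^k,0,0,0)$ show that no larger exponent is valid.

Finally, the smoothness assumptions cannot simply be dropped.

*Example 4.4* Both problems below are unconstrained on $\mathbb R$. In both, $f'(0)=f''(0)=0$ and $0$ is not a local solution.

1. For $0<q<1$, the function $f(x)=x|x|^{1/q}$ is $C^2$, has a single critical point, and satisfies the error bound with exponent $q$. So no exponent below $1$ suffices for general $C^2$ data.
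2. Let $Z=\{0\}\cup\{\pm1/j:j\ge1\}$ and $f(x)=-\int_0^x\mathrm{dist}(t,Z)\,dt$. Then $f'$ is Lipschitz, $|f'(x)|\le x^2$ near $0$, and the error bound holds with exponent $1$. So in Theorems 3.1(i) and 4.1, $C^2$ cannot be replaced by a Lipschitz gradient together with a second derivative at $x^*$.

## 5 The case when $\mathscr M$ is an embedded submanifold of $\mathbb R^m$

Let $\mathscr M=\{x\in\mathbb R^m:\Psi(x)=0\}$ carry the induced metric, where $\Psi$ is smooth and $\Psi'$ has full row rank on $\mathscr M$. Let $f$ and the $c_i$ be $C^2$ on $\mathbb R^m$. We show that the hypotheses of Theorem 4.1 can be checked in $\mathbb R^m$.

Regard $\Psi(x)=0$ as an additional constraint with multiplier $\mu$. Denote the Lagrangian of the resulting Euclidean problem by $\widetilde{\mathscr L}=\mathscr L-\langle\mu,\Psi\rangle$, and its KKT residual by $\tilde\rho$. For $x\in\mathscr M$, put

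$$
\mu(x,\lambda)=(\Psi'(x)\Psi'(x)^\top)^{-1}\Psi'(x)\nabla_x\mathscr L(x,\lambda).
$$

We have the orthogonal decomposition

$$
\nabla_x\widetilde{\mathscr L}(x,\lambda,\mu)=\mathrm{grad}_x\mathscr L(x,\lambda)-\Psi'(x)^\top(\mu-\mu(x,\lambda)). \tag{5.1}
$$

The Euclidean KKT set is therefore $\{(x,\lambda,\mu(x,\lambda)):(x,\lambda)\in\Sigma\}$.

**Lemma 5.1** *The error bound with exponent $q$ holds for (1.1) at $(x^*,\bar\lambda)$ if and only if it holds for the Euclidean problem at $(x^*,\bar\lambda,\mu(x^*,\bar\lambda))$.*

*Proof* On $\mathscr M$ we have $\tilde\rho(x,\lambda,\mu(x,\lambda))=\rho(x,\lambda)$, and the Riemannian and Euclidean distances are locally equivalent. So the Euclidean bound implies (2.1).

Conversely, let $(x,\lambda,\mu)$ be near the reference point, with residual $\tilde\rho\le1$. There is $\tilde x\in\mathscr M$ with $|x-\tilde x|\lesssim|\Psi(x)|\le\tilde\rho$. Since the residual is Lipschitz, (5.1) gives

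$$
\rho(\tilde x,\lambda)+|\mu-\mu(\tilde x,\lambda)|\lesssim\tilde\rho.
$$

Now apply (2.1) at $(\tilde x,\lambda)$, and use the Lipschitz continuity of $\mu(\cdot,\cdot)$ and $\tilde\rho\le\tilde\rho^{\,q}$. ∎

By (5.21) and (5.24) of Yang et al. (2014), the two problems have the same critical cone, and the Hessian forms of their Lagrangians agree on it. Corollary 4.1 thus has the following consequence, which covers the sphere and the Stiefel manifold.

**Corollary 5.1** *Let $f$, the $c_i$ and $\Psi$ be polynomials, and let $(x^*,\lambda^*,\mu^*)$ solve the Euclidean KKT system. Suppose that this system has an error bound there with exponent larger than $2/3$, and that $\nabla^2_{xx}\widetilde{\mathscr L}(x^*,\lambda^*,\mu^*)$ is nonnegative on $\mathscr C$. Then $x^*$ is a local solution of (1.1).*

## 6 Conclusion

We have shown that, at a KKT point of (1.1) with $C^2$ data, the nonstrict second-order condition is sufficient for local optimality when a Lipschitz error bound holds at the degenerate multipliers. For real analytic data, every Hölder exponent larger than $2/3$ suffices, and $2/3$ does not.

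The error bound is a hypothesis on a neighborhood of the KKT pair. It is not necessary for optimality, as $f(x)=x^4$ shows. We do not know whether local constancy of $f$ can be removed from (B) for nonanalytic data when $2/3<q<1$.

## References

1. Andreani R, Couto KR, Ferreira OP, Haeser G (2024) Constraint qualifications and strong global convergence properties of an augmented Lagrangian method on Riemannian manifolds. SIAM J Optim 34; arXiv:2306.14345
2. Andreani R et al. (2026) Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373
3. Behling R, Haeser G, Ramos A, Viana DS (2017) On a conjecture in second-order optimality conditions. arXiv:1706.07833
4. Behling R, Iusem A (2013) The effect of calmness on the solution set of systems of nonlinear equations. Math Program 137:155–165
5. Ben-Tal A (1980) Second-order and related extremality conditions in nonlinear programming. J Optim Theory Appl 31:143–165
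6. Bergmann R, Herzog R (2019) Intrinsic formulation of KKT conditions and constraint qualifications on smooth manifolds. SIAM J Optim 29:2423–2444
7. Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. Publ Math IHÉS 67:5–42
8. Bonnans JF, Ioffe AD (1995) Second-order sufficiency and quadratic growth for nonisolated minima. Math Oper Res 20:801–817
9. Bonnans JF, Shapiro A (2000) Perturbation analysis of optimization problems. Springer, New York
10. Contesse L (1980) Une caractérisation complète des minima locaux en programmation quadratique. Numer Math 34:315–332
11. Drusvyatskiy D, Mordukhovich BS, Nghia TTA (2014) Second-order growth, tilt stability, and metric regularity of the subdifferential. J Convex Anal 21:1165–1192
12. Fischer A, Herrich M, Izmailov AF, Solodov MV (2016) Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput Optim Appl 63:425–459
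13. Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Nat Bur Standards 49:263–265
14. Ioffe AD (1979) Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. SIAM J Control Optim 17:266–288
15. Izmailov AF, Solodov MV (2014) Newton-type methods for optimization and variational problems. Springer, Cham
16. Li G, Pong TK (2018) Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found Comput Math 18:1199–1232
17. Luo Z-Q, Tseng P (1993) Error bounds and convergence analysis of feasible descent methods: a general approach. Ann Oper Res 46:157–178
18. Majthay A (1971) Optimality conditions for quadratic programming. Math Program 1:359–365
19. Mascarenhas WF (2018) A simple canonical form for nonlinear programming problems and its use. arXiv:1803.11304
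20. Mordukhovich BS, Ouyang W (2015) Higher-order metric subregularity and its applications. J Global Optim 63:777–795
21. Rebjock Q, Boumal N (2023) Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096
22. Yang WH, Zhang L-H, Song R (2014) Optimality conditions for the nonlinear programming problems on Riemannian manifolds. Pac J Optim 10:415–434
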